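\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dm}{d_{\mathcal{M}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{\bf Minimax rates for global Fr\'echet regression from dependent curve data in manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the global Fr\'echet curve predictor of Torres-Signes, Fr\'{\i}as and Ruiz-Medina, for a stationary bivariate process of curves in a compact Riemannian manifold. Their main theorem asserts uniform weak consistency, without a rate. We determine the minimax rate. Let $\nu\in(1,2]$ measure the regularity of the smoother in the Fr\'echet weights relative to the covariance operator of the log-mapped regressor. Let the $\beta$-mixing coefficients be of order $k^{-\theta}$, with $\theta>0$ and $(\nu,\theta)\neq(2,1)$. Under quadratic growth and cut locus conditions, a ridge version of the empirical predictor converges at the rate $n^{-(\nu-1)/\max\{\nu,1+1/\theta\}}$, in the supremum geodesic distance and uniformly in the regressor curve. On every non-flat manifold, no estimator does better. The rate includes a geometric cost: for independent data and $\nu<2$, it improves by a power of $n$ when the Fr\'echet mean curve of the regressor is known. We also prove strong uniform consistency under ergodicity, with no curvature condition, and show that in this generality the tuning must depend on the law of the process.
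\end{abstract}

\noindent\emph{Keywords} Fr\'echet functional regression, Riemannian manifold, $\beta$-mixing, minimax rate, strong consistency.

\section{Introduction}

Global Fr\'echet regression, due to Petersen and M\"uller \cite{PM}, writes the least squares predictor as a weighted Fr\'echet mean. It applies to Euclidean regressors and responses in a metric space. Random curves in a Riemannian manifold are commonly analyzed through the logarithm map at their Fr\'echet mean curve (see \cite{DM}, \cite{LY}). Torres-Signes, Fr\'{\i}as and Ruiz-Medina \cite{TFR} combined these ideas for a stationary process in which both regressor and response are manifold-valued curves. Their weights involve the inverse covariance operator of the log-mapped regressor and a fixed smoother. Their Theorem 1 asserts uniform weak consistency of the empirical predictor.

Rates are available in neighboring problems. For independent data, see \cite{BLX} and \cite{SKK} on Fr\'echet regression with regressors embedded in a fixed reproducing kernel Hilbert space. For dependent data, see \cite{RS} on Fr\'echet means and \cite{CL} on kernel estimation of a spatial trend of curves. A local version of \cite{TFR} is developed in \cite{RT}. We know of no rate, upper or lower, for the predictor of \cite{TFR}. Its particular difficulty is that an infinite-dimensional covariance operator must be inverted in tangent spaces which are themselves estimated.

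Our main result is that the minimax rate, for the uniform loss of \cite{TFR}, is
\begin{equation}\label{rate}
r_n=n^{-(\nu-1)/\max\{\nu,\,1+1/\theta\}} .
\end{equation}
Here $\nu$ is the exponent in a source condition on the smoother, and $\theta$ is the polynomial mixing exponent. The upper and lower bounds (Theorems \ref{th2} and \ref{th3}) match without logarithmic factors. They cover nonsummable mixing coefficients, and need no spectral gaps or prescribed eigenvalue decay. The rate is $n^{-1/2}$ when $\nu=2$ and $\theta>1$. Theorem \ref{th1} gives almost sure uniform consistency under much weaker conditions. It dispenses with positive curvature, Lipschitz paths, a common mean for regressor and response, and assumptions on the empirical loss.

For independent data, (\ref{rate}) becomes $n^{-(\nu-1)/\nu}$, and the lower bound comes from curvature. A statistically undetectable shift of the mean curve creates, through the nonlinearity of the logarithm map, a correlation with a direction of very small variance. Inversion of the covariance then amplifies this correlation. With a known mean curve, the exponent improves to $\min\{\nu-1,1/2\}$ (Proposition \ref{pr1}). The closest earlier result is due to Chang and Hu \cite{CH}. They show that on a curved manifold an irregular mean, observed with noise at finitely many times, can slow covariance estimation. In our hard instances the curves are fully observed, and the mean is constant and estimable at rate $n^{-1/2}$.

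Several of our tools are borrowed. Source conditions are standard in ridge regression \cite{CDV}. Our covariance bound uses Berbee's coupling \cite{Be}, in the manner of Viennet \cite{Vi}; see \cite{DMu} for related trade-offs between dependence and complexity. The estimator for a known mean is an averaged stochastic gradient scheme, as in \cite{DB}. That functionals of an inverse covariance cannot be estimated uniformly without structure is known in high dimension \cite{FWZ}. The diagonal argument for Theorem \ref{th3}(b) follows the pattern of negative results for ergodic processes such as \cite{AN}.

Section \ref{s2} fixes notation and recalls the theorem of \cite{TFR}. Section \ref{s3} defines the predictors, and Section \ref{s4} states the results. Section \ref{s5} lists what remains open. The proofs are in Appendices \ref{aA}--\ref{aD}.

\section{Preliminaries}\label{s2}

Throughout, $\M$ is a compact connected smooth submanifold of $\mathbb{R}^{d_0}$ without boundary, of dimension $d\geq1$, with geodesic distance $\dm$ and diameter $\Delta$. Let $\Pi_p$ be the orthogonal projection onto $T_p\M$. Let $\log_py$ be a Borel choice of a shortest vector in $T_p\M$ whose exponential is $y$.

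The set $\mathcal O$ of pairs $(p,y)$ with $y$ outside the cut locus of $p$ is open. On it, $\log_py$ and $\dm^2(p,y)$ are smooth, and the gradient of $\dm^2(\cdot,y)$ at $p$ is $-2\log_py$ (see \cite{Ch}). Fix a compact set $\D\subset\mathcal O$ containing a neighborhood of the diagonal. For some $\varrho>0$, the set
\[
\D^+=\{(p,y):\ \dm(p,m)\le\varrho\text{ for some }m\text{ with }(m,y)\in\D\}
\]
is a compact subset of $\mathcal O$. Treating the cases $\dm(p,m)\le\varrho$ and $\dm(p,m)>\varrho$ separately gives
\begin{equation}\label{lip}
|\log_py-\log_my|\le C_{\D}\,\dm(p,m),\qquad (m,y)\in\D,\ p\in\M .
\end{equation}

Let $\T=[0,1]$ and $\HH=L^2(\T;\mathbb{R}^{d_0})$. We write $(a\otimes b)h=\ip bh a$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm. If $\R\geq0$ and $v$ is in the range of $\R^a$, then $\R^{-a}v$ is its preimage of least norm. We use the identities
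\begin{equation}\label{var}
\|\R^{-1/2}v\|^2=\sup_b\{2\ip vb-\ip b{\R b}\}=\Big(\inf_{\ip vb=1}\ip b{\R b}\Big)^{-1}.
\end{equation}
The letters $c,C$ denote positive constants independent of $n$. Probabilities of suprema are outer probabilities where necessary.

\subsection{The earlier consistency theorem}

In \cite{TFR}, the manifold has positive curvature. The regressor $X$ and response $Y$ have Lipschitz paths and a common Fr\'echet mean curve $\mu$, and stay within its injectivity radius. The log-mapped regressor is mean-square ergodic in its first two moments. Theorem 1 there also assumes separation of the minima of both the theoretical and the empirical loss (A.1 and B.1), and a summability condition (C.1).

Condition C.1 has to be replaced. It requires $\sum_kE[g_0g_k]<\infty$ for the uncentered variables $g_k=\|\log_\mu Y_k-\log_\mu z\|^2$. Then
\[
(Eg_0)^2\le E\Big(\frac1n\sum_{k=1}^ng_k\Big)^2\le\frac1n\sum_kE[g_0g_k]\to0,
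\]
so the response is deterministic. We use ergodicity for consistency, and mixing for rates.

\section{Global Fr\'echet regression for dependent curves}\label{s3}

\subsection{Model assumptions}

The observations $(X_i,Y_i)$, $1\le i\le n$, are pairs of continuous curves from $\T$ to $\M$. We assume:
\begin{itemize}
\item[(i)] The process $\{(X_i,Y_i),\ i\in\mathbb Z\}$ is strictly stationary and ergodic.
\item[(ii)] For every $t$, the function $p\mapsto E\dm^2(X_0(t),p)$ has a unique minimizer $\mu(t)$, and $(\mu(t),X_0(t))\in\mathcal O$ almost surely.
\end{itemize}
Predictions are made on a set $\X$ of continuous curves $x$ such that $(\mu(t),x(t))\in\D$ for all $t$. This set need not be compact.

Let $\wh\mu(t)$ be a minimizer of $\sum_i\dm^2(X_i(t),\cdot)$, chosen measurably in $t$ and the data. Put
\[
u(x)=\log_{\mu(\cdot)}x(\cdot),\qquad \wh u(x)=\log_{\wh\mu(\cdot)}x(\cdot),\qquad U_i=u(X_i),\qquad \wh U_i=\wh u(X_i).
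\]
These elements of $\HH$ have norm at most $\Delta$. The first variation formula gives $EU_0=0$ and $\sum_i\wh U_i=0$, so the centering terms used in \cite{TFR} vanish.

\subsection{Regularized Fr\'echet weights}

The smoother $\K$ is a known positive operator of trace one on $L^2(\T)$, acting on each coordinate of $\HH$. Define
\[
\R=E[U_0\otimes U_0],\quad \wh\R=\frac1n\sum_{i=1}^n\wh U_i\otimes\wh U_i,\quad S=\Pi_{\mu(\cdot)}\sqrt\K,\quad \wh S=\Pi_{\wh\mu(\cdot)}\sqrt\K .
\]
We assume:
\begin{itemize}
\item[(iii)] $\R^{-1/2}S$ is a bounded operator on $\HH$.
\end{itemize}
For a ridge parameter $\lambda\in(0,1]$, put
\[
A=(\R^{-1/2}S)^*\R^{-1/2}S,\qquad \wh A=\wh S^*(\wh\R+\lambda)^{-1}\wh S .
\]

\begin{remark}
The operator $A$ is $\sqrt\K\,\R^{-1}\sqrt\K$ of \cite{TFR}, and (iii) is condition (b) there with an arbitrary constant. We have made the projection explicit because the range of $\R^{1/2}$ contains only fields tangent along $\mu$. The empirical weights in \cite{TFR} are written with $\wh\R^{-1}$, but $\wh\R$ has finite rank. This is why we introduce $\lambda$.
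\end{remark}

\subsection{Theoretical and empirical loss functions}

For $t\in\T$, $p\in\M$, $u\in\HH$ and $x\in\X$, let
\begin{align*}
F(t,p;u)&=E\big[\{1+\ip u{AU_0}\}\,\dm^2(Y_0(t),p)\big],\\
\wh F_n(t,p;x)&=\frac1n\sum_{i=1}^n\{1+\ip{\wh u(x)}{\wh A\wh U_i}\}\,\dm^2(Y_i(t),p).
\end{align*}
The weights may be negative. The integrated losses are
\[
M(z,x)=\int_\T F(t,z(t);u(x))\,dt,\qquad \wh M_n(z,x)=\int_\T\wh F_n(t,z(t);x)\,dt .
\]
Unless stated otherwise, $\wh Y(x)(t)$ and $\wh Y_n(x)(t)$ denote minimizers over $\M$ of $F(t,\cdot;u(x))$ and $\wh F_n(t,\cdot;x)$. When such a minimizer is unique for every $t$, it is continuous in $t$ by compactness, and it is the only continuous minimizer of the integrated loss. In \cite{TFR}, the minimization is restricted to a set $\mathcal Y$ of curves. The two definitions agree when the unrestricted minimizer lies in $\mathcal Y$, and Theorem \ref{th1} covers both. The error of interest is
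\[
\mathcal E_n=\sup_{x\in\X}\ \sup_{t\in\T}\ \dm\big(\wh Y_n(x)(t),\wh Y(x)(t)\big).
\]

\section{Strong consistency and minimax rate of the predictor}\label{s4}

For consistency, either of the following conditions suffices.
\begin{itemize}
\item[U.1] $F(t,\cdot;u)$ has a unique minimizer for every $t$ and every $u$ in a closed ball of $\HH$ containing $u(\X)$.
\item[U.2] The predictors are defined on a set $\mathcal Y$ of continuous curves: $\wh Y(x)$ minimizes $M(\cdot,x)$ on $\mathcal Y$, and $\wh Y_n(x)$ minimizes $\wh M_n(\cdot,x)$ on $\mathcal Y$ up to an error tending to zero uniformly in $x$. For every $\varepsilon>0$, the difference $M(z,x)-M(\wh Y(x),x)$ is bounded away from zero over $x\in\X$ and $z\in\mathcal Y$ with $\sup_t\dm(z(t),\wh Y(x)(t))>\varepsilon$.
\end{itemize}
The separation required in U.2 is the deterministic half of B.1 in \cite{TFR}.

\begin{theorem}\label{th1}
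Assume {\rm(i)--(iii)}. Then $\varepsilon_n=\|\wh\R-\R\|+\|\wh S-S\|\to0$ almost surely, and there are deterministic sequences $\lambda_n\to0$ with $\varepsilon_n/\lambda_n\to0$ almost surely. For any such sequence,
\begin{equation}\label{loss}
\sup_{x\in\X}\sup_{t,p}\big|\wh F_n(t,p;x)-F(t,p;u(x))\big|\to0\quad\text{almost surely}.
\end{equation}
If {\rm U.1} or {\rm U.2} holds, then $\mathcal E_n\to0$ almost surely. If $\varepsilon_n/\lambda_n\to0$ only in probability, both conclusions hold in probability.
\end{theorem}

For rates, let $\beta_k$ be the $\beta$-mixing coefficient between the observations with index at most $0$ and those with index at least $k$. Fix $\nu\in[1,2]$, $\theta>0$ and $L\geq1$. Let $\mathcal P=\mathcal P(\nu,\theta,L,\X)$ be the class of laws satisfying the assumptions of Section \ref{s3} and the following.
\begin{itemize}
\item[R.1] $\beta_k\le Lk^{-\theta}$ for all $k\geq1$.
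\item[R.2] $\|\R^{-\nu/2}S\|_{\HS}\le L$.
\item[R.3] For all $t\in\T$, $p\in\M$ and $x\in\X$, with $m=\wh Y(x)(t)$,
\begin{gather*}
E\dm^2(X_0(t),p)-E\dm^2(X_0(t),\mu(t))\geq \dm^2(p,\mu(t))/L,\\
F(t,p;u(x))-F(t,m;u(x))\geq \dm^2(p,m)/L .
\end{gather*}
\item[R.4] Almost surely, $Y_0$ is $L$-Lipschitz, and the pairs $(\mu(t),X_0(t))$ and $(\wh Y(x)(t),Y_0(t))$ lie in $\D$ for all $t\in\T$ and $x\in\X$.
\end{itemize}

\begin{remark}
Condition R.2 is a quantitative strengthening of (iii). The requirements of R.3 and R.4 on growth and cut loci hold, for example, if the data at each $t$ lie in a small ball and the weights are nonnegative (Appendix \ref{aC}, Step 1). No modulus of continuity is imposed on the regressor.
\end{remark}

We write $\xi_n=O_P(a_n)$ \emph{uniformly} if, for every $\varepsilon>0$, there is a $C$ depending only on $\varepsilon,\M,\D,L,\nu,\theta$ such that $P(\xi_n>Ca_n)\le\varepsilon$ for all $n\geq2$ and all laws considered.

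\begin{theorem}\label{th2}
Let $\nu\in(1,2]$ and $\theta>0$, with $(\nu,\theta)\neq(2,1)$. Take $\lambda=n^{-1/\max\{\nu,1+1/\theta\}}$. Then
\[
\mathcal E_n=O_P(r_n)\quad\text{uniformly over }\mathcal P,
\]
with $r_n$ given by (\ref{rate}). With probability tending to one, $\wh Y_n(x)(t)$ is unique for all $x\in\X$ and $t\in\T$, and hence continuous in $t$.
\end{theorem}

The proof rests on an exact expansion of $\wh A$ around its population ridge version. The residual in this expansion is controlled by a covariance inequality adapted to the spectrum of $\R$. No concentration inequality for $\wh\R$ is needed.

For the lower bounds, let $\K$ be a periodic convolution. Thus it has an eigenvalue $\gamma_j>0$ on the span of $\cos2\pi jt$ and $\sin2\pi jt$, for each $j\geq0$. We assume
\begin{equation}\label{sum}
\sum_j\gamma_j^{1/(1+\nu)}<\infty .
\end{equation}

\begin{remark}
Condition (\ref{sum}) is necessary for $\mathcal P$ to be nonempty. Indeed, $\R$ has finite trace, so R.2 puts $S$ in the Schatten class of order $2/(1+\nu)$. The sum of the $d_0$ diagonal blocks of $S$ is $d\sqrt\K$, which therefore lies in the same class.
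\end{remark}

\begin{theorem}\label{th3}
Let $\nu\in[1,2]$ and $\theta>0$, and let $\K$ be any periodic convolution satisfying (\ref{sum}). There is a curve $x_0$ such that the following hold with $\X=\{x_0\}$, for every $t\in\T$.
\begin{itemize}
\item[\rm(a)] If $\M$ is not flat, there are $L,c>0$ such that, for all large $n$,
\[
\inf_{\widetilde Y_n}\ \sup_{P\in\mathcal P}\ P\Big(\dm\big(\widetilde Y_n,\wh Y(x_0)(t)\big)\geq c\,r_n\Big)\geq c ,
\]
where the infimum is over all estimators. Over the i.i.d.\ laws in $\mathcal P$, the same bound holds with $n^{-(\nu-1)/\nu}$ in place of $r_n$.
\item[\rm(b)] On any $\M$, no sequence of estimators of $\wh Y(x_0)(t)$ is weakly consistent for all laws satisfying {\rm(i)--(iii)}, {\rm U.1} and $\beta_k\to0$.
\end{itemize}
\end{theorem}

Part (a) applies to every positively curved manifold of dimension at least two. Since $r_n=1$ for $\nu=1$, it also shows that no uniform rate exists if R.2 is weakened to (iii). Part (b) shows that the dependence of $\lambda_n$ on the law in Theorem \ref{th1} cannot be removed, by data-driven tuning or by any other estimator.

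Finally, suppose that $\mu$ is known. Put $B_0=0$ and
\[
B_k=B_{k-1}+\frac1{2\Delta^2}\{S-(U_k\otimes U_k)B_{k-1}\},\qquad \widetilde A=\frac1n\sum_{k=1}^nS^*B_k .
\]

\begin{proposition}\label{pr1}
Let $\nu\in(1,2]$, and replace $(\wh\mu,\wh A)$ by $(\mu,\widetilde A)$ in $\wh F_n$. Uniformly over the i.i.d.\ laws in $\mathcal P$,
\[
\mathcal E_n=O_P\big(n^{-\min\{\nu-1,1/2\}}\big),
\]
with an additional factor $\log^2n$ when $\nu=3/2$.
\end{proposition}

For $1<\nu<2$, this is faster by a power of $n$ than the lower bound for unknown $\mu$. For example, when $\nu=4/3$ the two rates are $n^{-1/3}$ and $n^{-1/4}$.

\section{Final comments}\label{s5}

Theorems \ref{th2} and \ref{th3} exhibit two regimes. For $\nu>1+1/\theta$, the rate is that of independent data with an unknown mean curve. For $\nu<1+1/\theta$, it is set by rare and persistent episodes of the process.

Some questions remain. At $(\nu,\theta)=(2,1)$, the lower bound is $n^{-1/2}$, while Theorem \ref{th2} with $\nu<2$ gives only $n^{-1/2+\varepsilon}$. Our ridge parameter uses $\nu$ and $\theta$, and we have not studied adaptation. The upper bound holds for every smoother, but the lower bound is proved for periodic convolutions. It also uses rapidly oscillating regressors, so a uniform smoothness bound on $X$ may permit faster rates.

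\appendix

\section{Proof of Theorem \ref{th1}}\label{aA}

We begin with an identity that is also used in Appendix \ref{aB}. Put
\[
B=(\R+\lambda)^{-1}S,\qquad A_\lambda=B^*S,\qquad G=(\wh S-S)-(\wh\R-\R)B .
\]
Then $\wh S=(\wh\R+\lambda)B+G$. Substitution in the definition of $\wh A$ gives
\begin{equation}\label{id}
\wh A-A_\lambda=B^*(\wh S-S)+G^*B+G^*(\wh\R+\lambda)^{-1}G .
\end{equation}

We also use a compactness fact. Let $f$ be continuous on $\mathcal A\times\M$, where $\mathcal A$ is a compact metric space, and let each $f(a,\cdot)$ have a unique minimizer $m(a)$. Then, for every $\varepsilon>0$,
\begin{equation}\label{sep}
\inf\{f(a,p)-f(a,m(a)):\ a\in\mathcal A,\ \dm(p,m(a))\geq\varepsilon\}>0 .
\end{equation}
Otherwise a convergent subsequence would produce two minimizers for one $a$.

The ergodic theorem holds for bounded variables in a separable Banach space. We apply it to $U_i\otimes U_i$ in Hilbert--Schmidt norm, and in supremum norm to the following continuous functions of $(t,p)$:
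\[
\dm^2(X_i(t),p),\qquad \dm^2(Y_i(t),p),\qquad \dm^2(Y_i(t),p)U_i .
\]
All limits below are almost sure.

By (ii) and (\ref{sep}), $\sup_t\dm(\wh\mu(t),\mu(t))\to0$. Hence $\|\wh S-S\|\to0$, and $\sup_{x\in\X}\|\wh u(x)-u(x)\|\to0$ by (\ref{lip}). For any compact $\D'\subset\mathcal O$, inequality (\ref{lip}) on $\D'$ and the ergodic theorem give
\[
\limsup_n\frac1n\sum_i\|\wh U_i-U_i\|^2\le4\Delta^2\int_\T P\big((\mu(t),X_0(t))\notin\D'\big)\,dt .
\]
By (ii), the right side tends to zero as $\D'$ exhausts $\mathcal O$. Thus the left side is zero, and $\varepsilon_n\to0$.

Choose increasing $n_k$ with $P(\sup_{n\geq n_k}\varepsilon_n>k^{-2})\le2^{-k}$, and put $\lambda_n=1/k$ for $n_k\le n<n_{k+1}$. The Borel--Cantelli lemma gives $\varepsilon_n/\lambda_n\to0$.

Now take any sequence $\lambda=\lambda_n$ as in the theorem, and let $W=\R^{-1/2}S$. We have $\|B\|\le\|W\|\lambda^{-1/2}$ and $\|G\|\le C\varepsilon_n\lambda^{-1/2}$. So (\ref{id}) gives
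\[
\|\wh A-A_\lambda\|\le C(\varepsilon_n/\lambda+\varepsilon_n^2/\lambda^2)\to0 .
\]
The operators $A_\lambda=W^*\R(\R+\lambda)^{-1}W$ are uniformly bounded and converge strongly to $A$. Hence they converge uniformly on compact sets.

Put $h(t,p)=E[\dm^2(Y_0(t),p)U_0]$ and $\wh h(t,p)=n^{-1}\sum_i\dm^2(Y_i(t),p)\wh U_i$. The function $h$ has compact range, and $\wh h\to h$ uniformly. Therefore $\wh A\wh h\to Ah$ uniformly. Since
\[
F(t,p;u)=E\dm^2(Y_0(t),p)+\ip u{Ah(t,p)},
\]
and similarly for $\wh F_n$, this proves (\ref{loss}).

Under U.2, (\ref{loss}) gives $\sup_{z,x}|\wh M_n-M|\to0$, and separation gives $\mathcal E_n\to0$. Under U.1, give the ball its weak topology, in which it is compact and metrizable. Then $F$ is jointly continuous in $(t,p,u)$, and (\ref{sep}) with $a=(t,u)$ gives $\mathcal E_n\to0$. The statements in probability follow by passing to subsequences along which $\varepsilon_n/\lambda_n\to0$ almost surely. \qed

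\section{Proof of Theorem \ref{th2}}\label{aB}

We need one lemma on sample means and one on minimizers. Set $\beta_0=1$.

\begin{lemma}\label{l1}
Let $\xi_i=\xi(X_i,Y_i)$ be bounded, with values in a separable Hilbert space. Let $\Psi(s)$ be the supremum of $E[w\|\xi_0\|^2]$ over random variables $0\le w\le1$ with $Ew\le s$. For every integer $q\geq1$,
\[
E\Big\|\frac1n\sum_{i=1}^n\xi_i-E\xi_0\Big\|\le\Big(\frac8n\sum_{k=0}^{q-1}\Psi(\beta_k)\Big)^{1/2}+2\|\xi\|_\infty\beta_q .
\]
\end{lemma}

\begin{proof}
Conditioning $w$ on $\xi_0$ shows that $\Psi$ depends only on the law of $\xi_0$. Let $\mathcal F_i$ be generated by the observations up to time $i$, and let $E_i=E(\cdot\mid\mathcal F_i)$. Berbee's lemma \cite{Be} provides, on an enlarged space, a copy $\xi_k^*$ of $\xi_k$ that is independent of $\mathcal F_0$ and differs from $\xi_k$ on an event $\Omega_k$ of probability at most $\beta_k$. In particular,
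\[
E\|E_{i-q}\xi_i-E\xi_0\|\le E\|\xi_q-\xi_q^*\|\le2\|\xi\|_\infty\beta_q .
\]
The variables $\eta_i=\xi_i-E_{i-q}\xi_i$ are orthogonal at lags $k\geq q$. For $0\le k<q$, the variable $\zeta=\xi_0-E_{k-q}\xi_0$ is centered and $\mathcal F_0$-measurable, and
\[
E\ip{\eta_0}{\eta_k}=E\ip\zeta{\xi_k}=E\big[1_{\Omega_k}\ip\zeta{\xi_k-\xi_k^*}\big].
\]
After multiplication by $1_{\Omega_k}$, each of $\xi_0$, $E_{k-q}\xi_0$, $\xi_k$, $\xi_k^*$ has second moment at most $\Psi(\beta_k)$. For the second of these, use Jensen's inequality and $w=E_{k-q}1_{\Omega_k}$. Thus $|E\ip{\eta_0}{\eta_k}|\le4\Psi(\beta_k)$, and summing the covariances proves the lemma.
\end{proof}

Let $\mathbb W$ be a Sobolev space $H^s(\M)$ with $s>d/2+2$. It is a separable Hilbert space continuously embedded in $C^2(\M)$. For a signed measure $Q$ on $\M$, write $F_Q(p)=\int\dm^2(p,y)\,Q(dy)$.

\begin{lemma}\label{l2}
Given $\D$, $L$ and $V_0$, there are $g\in C^\infty(\M\times\M)$ and $C$ with the following property. Let $m\in\M$, and let $Q,\wh Q$ be signed measures of total variation at most $V_0$, carried by $\{y:(m,y)\in\D\}$. Suppose that $F_Q(p)-F_Q(m)\geq\dm^2(p,m)/L$ for all $p$, and put $h=\int g(\cdot,y)\,(\wh Q-Q)(dy)$. Then every minimizer $\wh m$ of $F_{\wh Q}$ satisfies $\dm(\wh m,m)\le C\|h\|_{\mathbb W}$. The minimizer is unique if $\|h\|_{\mathbb W}\le1/C$.
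\end{lemma}

\begin{proof}
By a partition of unity, choose a smooth $g$ equal to $\dm^2$ on $\D^+$, with $|g-\dm^2|\le\varrho^2/(4LV_0)$ everywhere. The function $F_{\wh Q}-F_Q-h$ vanishes within distance $\varrho$ of $m$ and is bounded by $\varrho^2/(2L)$. Its absolute value at $p$ is therefore at most $\dm^2(p,m)/(2L)$. Since $F_{\wh Q}(\wh m)\le F_{\wh Q}(m)$,
\[
\frac{\dm^2(\wh m,m)}L\le F_Q(\wh m)-F_Q(m)\le h(m)-h(\wh m)+\frac{\dm^2(\wh m,m)}{2L}.
\]
The Lipschitz constant of $h$ is at most $C\|h\|_{\mathbb W}$, which proves the bound.

Within distance $\varrho$ of $m$, the function $F_Q$ has uniformly bounded third derivatives, and its Hessian at $m$ is at least $2/L$. So its Hessian is at least $1/L$ on a convex ball of fixed radius. If $\|h\|_{\mathbb W}$ is small, this ball contains every minimizer, and $F_{\wh Q}=F_Q+h$ is strictly convex on it.
\end{proof}

Put $a=\max\{\nu,1+1/\theta\}$, so that $\lambda^a=1/n$ and $r_n=\lambda^{\nu-1}$. Let
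\[
\delta=\lambda^{\nu/2}\le r_n,\qquad q=\lceil n^{1/(1+\theta)}\rceil,\qquad \Phi(r)=\frac1n\sum_{k=0}^{q-1}\min\{r,\beta_k\}.
\]
Then $\beta_q\le L\lambda$. We claim that
\begin{equation}\label{phi}
\Phi(r)\le C\lambda^\nu(r+\lambda)^{2-\nu},\qquad r\geq0 .
\end{equation}
As $\Phi$ is nondecreasing and is constant on $[1,\infty)$, it suffices to take $\lambda\le r\le1$. There are three cases.
\begin{itemize}
\item If $\theta>1$, then $\Phi(r)\le Cr^{1-1/\theta}/n\le Cr^2(\lambda/r)^a\le Cr^2(\lambda/r)^\nu$.
\item If $\theta<1$, then $\Phi(r)\le Cq^{1-\theta}/n\le C\lambda^2$.
\item If $\theta=1$, then $\Phi(r)\le C\lambda^2\{1+\log(r/\lambda)\}$, and $\nu<2$.
\end{itemize}
Each gives (\ref{phi}). Since $\Psi(s)\le s\|\xi\|_\infty^2$, Lemma \ref{l1} and (\ref{phi}) at $r=1$ yield
\begin{equation}\label{mean}
E\Big\|\frac1n\sum_i\xi_i-E\xi_0\Big\|\le C\|\xi\|_\infty\,\delta .
\end{equation}
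All $O_P$ bounds below are uniform.

\medskip\noindent\emph{Step 1: the mean curve.}
Let $(\gamma_j,\phi_j)$ be an orthonormal eigensystem of $\K$, and put $k(t)=\sum_j\gamma_j\phi_j(t)^2$. Then $\int k=1$. Apply Lemma \ref{l2} at each $t$ to the law of $X_0(t)$ and its empirical version. Then apply (\ref{mean}) to $t\mapsto g(\cdot,X_i(t))$ in the space $L^2((1+k(t))dt;\mathbb W)$. This gives
\[
\int_\T\dm^2(\wh\mu(t),\mu(t))\,(1+k(t))\,dt=O_P(\delta^2).
\]
Since $p\mapsto\Pi_p$ is Lipschitz, $\|\wh S-S\|_{\HS}^2\le C\int\dm^2(\wh\mu,\mu)\,k$. Together with (\ref{lip}), we obtain
\begin{equation}\label{base}
\|\wh S-S\|+\max_{i\le n}\|\wh U_i-U_i\|+\sup_{x\in\X}\|\wh u(x)-u(x)\|=O_P(\delta).
\end{equation}

\medskip\noindent\emph{Step 2: the covariance residual.}
Let $W=\R^{-\nu/2}S$, so that $B=(\R+\lambda)^{-1}\R^{\nu/2}W$ and $A-A_\lambda=W^*\R^{\nu-1}\lambda(\R+\lambda)^{-1}W$. By R.2 and spectral calculus,
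\begin{equation}\label{bias}
\|B\|\le L\lambda^{\nu/2-1},\qquad \tr(B^*\R B)\le C,\qquad \|A-A_\lambda\|\le L^2r_n .
\end{equation}
We apply Lemma \ref{l1} to $\xi_i=U_i\otimes B^*U_i$ in Hilbert--Schmidt norm. Here $\|\xi\|_\infty\beta_q\le C\delta$. Let $P_s$ be the spectral projection of $\R$ on $[0,s]$. If $0\le w\le1$ and $Ew\le s$, then
\begin{align*}
E[w\|B^*U_0\|^2]&\le2E\|B^*P_sU_0\|^2+2s\Delta^2\|B^*(I-P_s)\|_{\HS}^2\\
&\le C\tr\big(B^*\min\{\R,s\}B\big).
\end{align*}
Hence, by (\ref{phi}),
\[
\frac1n\sum_{k<q}\Psi(\beta_k)\le C\tr\big(B^*\Phi(\R)B\big)\le C\lambda^\nu\tr\big(W^*\R^\nu(\R+\lambda)^{-\nu}W\big)\le C\delta^2 .
\]
With $\R_n=n^{-1}\sum_iU_i\otimes U_i$, this proves
\begin{equation}\label{res}
\|(\R_n-\R)B\|=O_P(\delta).
\end{equation}

\medskip\noindent\emph{Step 3: the weight operator.}
Define $Z:\HH\to\mathbb R^n$ by $Zh=n^{-1/2}(\ip{U_i}h)_{i\le n}$, and define $\wh Z$ in the same way from the $\wh U_i$. Then $\R_n=Z^*Z$ and $\wh\R=\wh Z^*\wh Z$. Put $H=(\wh Z-Z)B$. By (\ref{base}), (\ref{bias}) and $E\|ZB\|_{\HS}^2=\tr(B^*\R B)$,
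\[
\|\wh Z-Z\|=O_P(\delta),\qquad \|H\|=O_P(r_n),\qquad \|ZB\|+\|\wh ZB\|=O_P(1).
\]
The residual in (\ref{id}) splits as $G=G_1-\wh Z^*H$, where
\[
G_1=(\wh S-S)-(\R_n-\R)B-(\wh Z-Z)^*ZB .
\]
By (\ref{base}) and (\ref{res}), $\|G_1\|=O_P(\delta)$. Since $\|(\wh\R+\lambda)^{-1/2}\wh Z^*\|\le1$, identity (\ref{id}) gives
\[
\|\wh A-A_\lambda\|\le\|B\|\big(\|\wh S-S\|+\|G_1\|\big)+\|H\|\,\|\wh ZB\|+\frac2\lambda\|G_1\|^2+2\|H\|^2 .
\]
We have $\delta\|B\|\le Lr_n$ and $\delta^2/\lambda=r_n$. With (\ref{bias}), it follows that
\begin{equation}\label{Arate}
\|\wh A-A\|=O_P(r_n).
\end{equation}

\medskip\noindent\emph{Step 4: the predictor.}
Let $Q_{x,t}$ be the law of $Y_0(t)$ weighted by $1+\ip{u(x)}{AU_0}$. Let $\wh Q_{x,t}$ be the empirical law of the $Y_i(t)$ with the estimated weights. On the event $\|\wh A-A\|\le1$, their total variations are at most a constant $V_0$. By (\ref{Arate}), the probability of this event tends to one uniformly.

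Take $g$ from Lemma \ref{l2}, and put $\Gamma_i(t)=g(\cdot,Y_i(t))$. By R.4, $\Gamma_i$ is bounded in the Hilbert space $\mathbb G=H^1(\T;\mathbb W)$, which embeds continuously in $C(\T;\mathbb W)$. The function $h$ of Lemma \ref{l2} for the pair $(Q_{x,t},\wh Q_{x,t})$ is the value at $t$ of
\[
\frac1n\sum_i\Gamma_i-E\Gamma_0+\Big(\frac1n\sum_i\Gamma_i\otimes\wh U_i\Big)\wh A^*\wh u(x)-E[\Gamma_0\otimes U_0]\,Au(x).
\]
Apply (\ref{mean}) to $\Gamma_i$ and $\Gamma_i\otimes U_i$, and use (\ref{base}). The supremum over $x\in\X$ of the $\mathbb G$-norm of this expression is then at most $O_P(\delta)+C\|\wh A-A\|=O_P(r_n)$. Lemma \ref{l2} gives both assertions of the theorem. Bounded values of $n$ are absorbed in the constant, since $\mathcal E_n\le\Delta$. \qed

\section{Proof of Theorem \ref{th3}}\label{aC}

We use the two-point method \cite[Chapter 2]{Ts}. If the targets under two sample laws $P_0,P_1$ are at distance at least $2r$, every estimator has error at least $r$ with probability at least $\frac12\int\min(dP_0,dP_1)$ under one of them. Moreover, $\int\min(dP_0,dP_1)\geq\frac12\exp\{-\mathrm{KL}(P_1,P_0)\}$. The rate $r_n$ is the larger of $n^{-(\nu-1)\theta/(1+\theta)}$ and $n^{-(\nu-1)/\nu}$. These are treated in Steps 3 and 4, where $n$ is large.

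\medskip\noindent\emph{Step 1: the common construction.}
Fix $o\in\M$ and an orthonormal basis $e_1,\dots,e_d$ of $T_o\M=\mathbb R^d$. If $\M$ is not flat, choose them so that the plane $(e_1,e_2)$ has sectional curvature $\kappa\neq0$. Take $\rho>0$ so small that the ball $\mathcal B$ of radius $20\rho$ about $o$ is strongly convex, $\mathcal B\times\mathcal B\subset\D$, and the Hessian of $\dm^2(\cdot,y)$ is at least the identity on $\mathcal B$ for all $y\in\mathcal B$. One further restriction on $\rho$ appears in Step 4.

Let $Q$ be a probability measure carried by the closed ball of radius $2\rho$, and let $m$ be a point of that ball with $\int\log_my\,Q(dy)=0$. Then
\begin{equation}\label{grow}
F_Q(p)-F_Q(m)\geq\dm^2(p,m)/2,\qquad p\in\M .
\end{equation}
On $\mathcal B$ this follows from convexity. If $r=\dm(p,o)\geq20\rho$, use $F_Q(m)\le F_Q(o)\le4\rho^2$ and $(r-2\rho)^2-4\rho^2\geq(r+2\rho)^2/2$.

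Each observation will be generated by a continuous random function $f:\T\to\mathbb R^d$ with $|f|\le2$, through
\[
X(t)=\exp_o(\rho f(t)),\qquad Y(t)=\exp_o(\eta e_1).
\]
Here $\eta=\rho\ip{f(0)}{e_1}$ if $f$ is constant, and $\eta=0$ otherwise. In all our laws $\mu$ is constant. We identify its tangent space with $\mathbb R^d$ by parallel transport from $o$. Then $S$ vanishes on normal fields and equals $\sqrt\K$ on
\[
L^2(\T;\mathbb R^d)=\bigoplus_{j\geq0}\HH_j,
\]
where $\HH_j$ consists of the functions of frequency $j$. For a function $V$, let $V_j$ be its component in $\HH_j$. Let $v\in\HH_0$ be the constant function $e_1$.

Let $Q_j$ be the law of $f(t)=\cos(2\pi jt+\psi)e_I$, where $\psi$ and $I$ are independent and uniform on $[0,2\pi)$ and $\{1,\dots,d\}$. Its covariance is the projection onto $\HH_j$, multiplied by $1/(4d)$ if $j\geq1$ and by $1/(2d)$ if $j=0$. Choose $\omega_j$ proportional to $\gamma_j^{1/(1+\nu)}$, with $\sum_{j\geq0}\omega_j=1/8$. Then $\sum_j\gamma_j\omega_j^{-\nu}<\infty$.

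\begin{lemma}\label{l3}
Suppose that $\R=D+E[V\otimes V]$, where $D$ preserves each $\HH_j$ and $D\geq cp_j$ on $\HH_j$, with $p_j\geq\omega_j$. Then $\|A\|\le C$ and
\[
\|\R^{-\nu/2}S\|_{\HS}^2\le C\Big(1+\sum_jp_j^{-\nu}E\|V_j\|^2\Big).
\]
\end{lemma}

\begin{proof}
Both $D^{-\nu/2}S$ and $D^{-1/2}S$ have Hilbert--Schmidt norm at most $C$. Since $\R\geq D$, (\ref{var}) gives $\|A\|\le C$. Let $\phi$ be in the range of $S$, let $s>0$, and put $b=(\R+s)^{-1}\phi$. Then
\[
(D+s)b=\phi-E[\ip VbV],\qquad E\ip Vb^2\le\ip\phi b\le\|D^{-1/2}\phi\|^2 .
\]
Hence
\[
\|(\R+s)^{-1}\phi\|^2\le2\|(D+s)^{-1}\phi\|^2+2\|D^{-1/2}\phi\|^2E\|(D+s)^{-1}V\|^2 .
\]
If $\nu<2$, integrate using $\int_0^\infty s^{1-\nu}(r+s)^{-2}ds=c_\nu r^{-\nu}$. If $\nu=2$, let $s\downarrow0$. In both cases,
\[
\|\R^{-\nu/2}\phi\|^2\le2\|D^{-\nu/2}\phi\|^2+2\|D^{-1/2}\phi\|^2E\|D^{-\nu/2}V\|^2 .
\]
Sum over the images under $S$ of an orthonormal basis.
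\end{proof}

Lemma \ref{l3} will apply to all our laws, with a common $c$. Put $x_0\equiv\exp_o(\tau e_1)$, where $\tau\in(0,\rho)$ is so small that $1+\ip u{AU_0}\geq0$ whenever $\|u\|\le2\tau$. For such $u$, the weighted law of $Y(t)$ is a probability measure on a short geodesic, and (\ref{grow}) applies at its mean along that geodesic. Therefore
\begin{equation}\label{theta}
\wh Y(x_0)(t)=\exp_o(\Theta e_1),\qquad \Theta=E\eta+\ip{u(x_0)}{A\,E[\eta U_0]} .
\end{equation}
Once $\mu$ has been identified through (\ref{grow}), conditions (ii), (iii), U.1, R.3 and R.4 hold, with any $L\geq2$. The distance between two targets is the difference between their values of $\Theta$.

\medskip\noindent\emph{Step 2: an explicit family.}
Let $w\neq0$ be continuous and orthogonal to $\HH_0$, with $|w(t)|\le1$. Let $Q^w$ be the law of $\pm(v+w)$ with a fair sign. Suppose that the marginal law of $f$ is proportional to $\sum_jp_jQ_j+\frac12Q^w$. By symmetry, $\mu\equiv o$ and $E\eta=0$. Put
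\[
\alpha=\frac{p_0}{2d},\qquad \Sigma=4d\sum_{j\geq1}\frac{\|w_j\|^2}{p_j}\in(0,\infty].
\]
Up to one common factor, which cancels in (\ref{theta}), we have $E[\eta U_0]=\alpha v$ and
\[
\inf_{\ip vb=1}\ip b{\R b}=\alpha+\inf_{y\in\mathbb R}\Big\{\frac{y^2}\Sigma+\frac{(1+y)^2}2\Big\}=\alpha+\frac1{2+\Sigma}.
\]
The first equality follows by minimizing with $y=\ip wb$ fixed. By (\ref{var}),
\begin{equation}\label{expl}
\Theta=\tau\gamma_0\Big(1-\frac1{1+\alpha(2+\Sigma)}\Big).
\end{equation}

Below, $h_j=\sqrt2\cos(2\pi jt)e_1$. An \emph{$(\ell,q)$-chain} is the stationary Markov chain on $\{0,1\}$ which, at each step, is redrawn from the Bernoulli$(\ell)$ law with probability $1/q$ and otherwise stays where it is. Its $k$th mixing coefficient is $2\ell(1-\ell)(1-1/q)^k\le2\ell e^{-k/q}$.

\medskip\noindent\emph{Step 3: the cost of dependence.}
Let $\ell=n^{-\theta/(1+\theta)}$ and $q=\ell^{-1/\theta}$. Choose $N\geq1$ with $\omega_N\le\ell$. Take
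\[
w=\ell^{\nu/2}h_N,\qquad p_N=\ell,\qquad p_j=\omega_j\ \ (j\neq0,N),\qquad p_0=\tfrac12-\sum_{j\geq1}p_j\geq\tfrac14 .
\]
Under $P_0$, the functions $f$ are i.i.d.\ with the law of Step 2. Under $P_1$, the $i$th function is replaced by an independent draw from $Q_N$ whenever an independent $(\ell,q)$-chain is in state $1$.

Both laws satisfy R.1, because $\ell e^{-k/q}\le C\ell(q/k)^\theta=Ck^{-\theta}$. Both satisfy R.2 by Lemma \ref{l3}, because $p_N^{-\nu}\|w\|^2=1$.

The chain is zero throughout the sample with probability $(1-\ell)(1-1/n)^{n-1}\to e^{-1}$. So the sample laws satisfy $\int\min(dP_0,dP_1)\geq c$. Under $P_0$, we have $\Sigma=4d\ell^{\nu-1}$. The marginal of $P_1$ is proportional to the same mixture with $p_N$ increased by $\ell/(1-\ell)$, so its $\Sigma$ is at most half as large. By (\ref{expl}), the targets differ by at least $c\ell^{\nu-1}$. This proves the first lower bound.

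\medskip\noindent\emph{Step 4: the cost of curvature.}
We construct two i.i.d.\ laws. Put $\delta=n^{-1/2}$ and $z=\epsilon_1\delta^{2/\nu}$. The constants $\epsilon_0\in(0,1/4]$ and $\epsilon_1\in(0,1]$ are fixed below. Choose $N\geq1$ with $\omega_{2N}\le z$. For $j\geq1$, set
\[
p_j=\omega_j\ \text{ if }N\nmid j,\qquad p_{kN}=\omega_{kN}+\frac z{k^2}+\frac1{16}1_{\{k\in\{1,3,4\}\}} .
\]
Let $p_0=1-\epsilon_0-\sum_{j\geq1}p_j$. Then $p_0\geq1/4$ and $p_{2N}\le2z$.

Let $(\sigma,\psi_1,\psi_2)$ have density $1+\sigma\cos(\psi_1-2\psi_2)$ with respect to the uniform law on $\{\pm1\}\times[0,2\pi)^2$. Let $Q^*$ be the law of $f=\chi e_1$, where
\[
\chi(t)=\begin{cases}\cos\psi_1+\cos(2\pi Nt+\psi_2),&\sigma=1,\\ \cos(8\pi Nt+\psi_1)+\cos(6\pi Nt+\psi_2),&\sigma=-1.\end{cases}
\]
Given $\sigma$, the two phases $(\varphi_1,\varphi_2)$ at time $t$ have density $1+\sigma\cos(\varphi_1-2\varphi_2+4\pi Nt)$. After averaging over $\sigma$, they are uniform. So the law of $\chi(t)$ is symmetric and does not depend on $t$. Our first marginal is
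\[
Q=\sum_jp_jQ_j+\epsilon_0Q^*,
\]
and its mean curve is $o$.

Put $o'=\exp_o(\delta e_2)$ and $\Lambda_\delta(y)=\log_{o'}\exp_oy\in\mathbb R^d$. This is smooth in $(\delta,y)$, and $\Lambda_0(y)=y$. Define $Q'$ by
\[
\frac{dQ'}{dQ}(f)=1+\ip\zeta{f(0)}1_{\{f\text{ constant}\}},
\]
where $\zeta\in\mathbb R^d$ solves
\[
E_Q\Lambda_\delta(\rho f(t))+p_0E_{Q_0}\big[\Lambda_\delta(\rho f(0))f(0)^{\top}\big]\zeta=0 .
\]
The first term is $O(\delta)$ and does not depend on $t$. The matrix under the second expectation has mean $\rho I/(2d)+O(\delta)$. So there is a solution with $|\zeta|\le C\delta$. By (\ref{grow}), the mean curve under $Q'$ is $o'$. The Kullback--Leibler divergence between the two samples is at most $n\chi^2(Q',Q)\le Cn\delta^2=C$.

\smallskip\emph{Both laws lie in $\mathcal P$.} Under $Q'$, the log-mapped regressor is $\Lambda_\delta(\rho f)=\rho f+O(\delta)$. Its covariance satisfies $\|\R'-\R\|\le C\delta$ and has the form
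\[
\R'=D'+\epsilon_0E[V\otimes V],\qquad V=\Lambda_\delta(\rho\chi e_1).
\]
The operator $D'$ is a mixture of second moments of processes that are stationary on the circle $\mathbb R/\mathbb Z$. It therefore preserves each $\HH_j$. The component $Q_j$ alone gives $D'\geq cp_j$ on $\HH_j$.

Also $V(t)=\rho\chi(t)e_1+\delta H(Nt)$, where $H$ is $1$-periodic with uniformly bounded $C^3$ norm. The first summand has frequencies in $\{0,N,3N,4N\}$, where $p_j\geq1/16$. The second has only frequencies $kN$, with components of norm at most $C\delta(1+k)^{-3}$. Hence
\[
\sum_jp_j^{-\nu}E\|V_j\|^2\le C+C\delta^2z^{-\nu}\sum_{k\geq1}k^{2\nu-6}\le C(1+\epsilon_1^{-\nu}).
\]
Lemma \ref{l3} gives R.2 under $Q'$. The same argument with $H=0$ applies to $Q$.

\smallskip\emph{The targets are separated.} Let $h=\sqrt2\cos(4\pi Nt)e_2\in\HH_{2N}$. Among the components of $Q$, only $Q_{2N}$ allows $\ip fh\neq0$. Thus
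\begin{equation}\label{small}
\ip h{\R'h}\le C(z+\delta^2).
\end{equation}
The standard Jacobi field expansion states that the Hessian at $o$ of $\frac12\dm^2(\cdot,\exp_o(se_1))$, evaluated at $(e_2,e_2)$, equals $1-\kappa s^2/3+O(|s|^3)$ (see, e.g., \cite{Pe}). Consequently
\[
\ip{\Lambda_\delta(se_1)}{e_2}=\delta\{-1+\kappa s^2/3+O(|s|^3)\}+O(\delta^2).
\]
In particular $\ip Vh=O(\delta)$. We also have
\begin{gather*}
\ip Vv=\rho\cos\psi_1\,1_{\{\sigma=1\}}+O(\delta),\\
\int_0^1\chi(t)^2\sqrt2\cos(4\pi Nt)\,dt=\frac{\sqrt2}4\cos2\psi_2\quad\text{when }\sigma=1 .
\end{gather*}
Since $E[1_{\{\sigma=1\}}\cos\psi_1\cos2\psi_2]=1/8$, it follows that
\[
E[\ip Vv\ip Vh]=\delta\Big\{\frac{\sqrt2}{96}\kappa\rho^3+O(\rho^4)\Big\}+O(\delta^2),
\]
uniformly in $N$. Fix $\rho$ so small that the expression in braces is bounded away from zero.

The space $\mathbb L=\HH_0\oplus\HH_N\oplus\HH_{3N}\oplus\HH_{4N}$ is invariant under $\R$. On it, the components $Q_j$ contribute at least $\rho^2/(64d)$ to $\R$. So $b=\R^{-1}v$ belongs to $\mathbb L$, has bounded norm, and satisfies
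\[
b=\rho^{-2}\{(2d/p_0)v+O(\epsilon_0)\}.
\]
Moreover $\ip b{D'h}=0$. Fixing $\epsilon_0$ small enough, we obtain
\begin{equation}\label{cross}
|\ip b{\R'h}|=\epsilon_0\big|E[\ip Vb\ip Vh]\big|\geq c\delta .
\end{equation}
Now test (\ref{var}) for $\R'$ at $b+sh$, and optimize over $s\in\mathbb R$. Since $\ip vh=0$, (\ref{small}) and (\ref{cross}) give
\begin{align*}
\|\R'^{-1/2}v\|^2&\geq2\ip vb-\ip b{\R'b}+\frac{\ip b{\R'h}^2}{\ip h{\R'h}}\\
&\geq\|\R^{-1/2}v\|^2-C\delta+\frac{c\delta^2}{z+\delta^2}.
\end{align*}
Under both laws, up to errors $O(\delta)$, we have $E\eta=0$, $u(x_0)=\tau v$ and $E[\eta U_0]=p_0\rho^2v/(2d)$. Also $\|A\|\le C$. Hence (\ref{theta}) gives
\[
\Theta'-\Theta\geq\frac{c\delta^2}{\epsilon_1\delta^{2/\nu}+\delta^2}-C\delta ,
\]
with $c,C$ independent of $\epsilon_1$. If $\nu<2$, take $\epsilon_1=1$. If $\nu=2$, take $\epsilon_1$ small. In either case the difference is at least a constant times $\delta^{2-2/\nu}=n^{-(\nu-1)/\nu}$. This completes the proof of (a).

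\medskip\noindent\emph{Step 5: proof of (b).}
Choose $1\le N_1<N_2<\cdots$ with $\omega_{N_k}\le16^{-k}$. Take the law of Step 2 with
\[
w=\sum_{k\geq1}4^{-k}h_{N_k},\qquad p_j=\omega_j\ \ (j\geq1),\qquad p_0=\tfrac12-\sum_{j\geq1}\omega_j .
\]
Consider independent $(\ell_k,q_k)$-chains, where $\ell_k=2^{-k-1}$ and the increasing sequence $q_k$ is chosen below. For $K\le\infty$, define $P^{(K)}$ from an i.i.d.\ sequence with the above law as follows. If some chain of index at most $K$ is in state $1$ at time $i$, replace the $i$th function by an independent draw from $Q_{N_k}$, where $k$ is the least such index.

The $m$th mixing coefficient of each $P^{(K)}$ is at most $\sum_k2\ell_ke^{-m/q_k}$, which tends to zero. At each time, no replacement occurs with probability at least $1/2$. So Lemma \ref{l3} bounds $\|A\|$, and (i)--(iii) and U.1 hold.

All the marginals belong to the family of Step 2, with the same $\alpha$, and they do not depend on the $q_k$. For finite $K$, we have $p_{N_k}\le16^{-k}$ for all $k>K$. Thus $\Sigma=\infty$ and $\Theta=\tau\gamma_0$. For $K=\infty$, we have $p_{N_k}\geq\ell_k$ for all $k$. Thus $\Sigma<\infty$ and $\Theta=\tau\gamma_0-2\varepsilon$ for some $\varepsilon>0$.

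Suppose that an estimator is consistent for all these laws. Start with $q_1=1$. Given $q_1,\dots,q_K$, choose $n_K\geq K$ such that, under $P^{(K)}$, the estimator based on $n_K$ observations is within $\varepsilon$ of its target with probability at least $3/4$. Then choose $q_{K+1}\geq\max\{q_K,n_K\}$. The laws of the first $n_K$ observations under $P^{(K)}$ and $P^{(\infty)}$ differ in total variation by at most
\[
\sum_{k>K}\ell_k(1+n_K/q_k)\le2^{-K}.
\]
Under $P^{(\infty)}$, the error at sample size $n_K$ is therefore at least $\varepsilon$ with probability at least $3/4-2^{-K}$. This contradicts consistency. \qed

\section{Proof of Proposition \ref{pr1}}\label{aD}

For independent data, (\ref{mean}) holds with $\delta=n^{-1/2}$. By Step 4 of Appendix \ref{aB}, it suffices to prove the stated rate for $\|\widetilde A-A\|$.

Divide $U_i$ and $S$ by $\sqrt2\Delta$, and multiply $B_k$ by $\sqrt2\Delta$. This leaves $A$ and $\widetilde A$ unchanged, makes the step size one, and gives $\|U_i\|^2\le1/2$. Put $J=I-\R$ and $\Xi_i=(\R-U_i\otimes U_i)B_{i-1}$. The $\Xi_i$ are martingale differences, and
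\[
\bar B_k:=EB_k=\sum_{j=0}^{k-1}J^jS,\qquad B_k-\bar B_k=\sum_{i=1}^kJ^{k-i}\Xi_i .
\]
With $W=\R^{-\nu/2}S$, we have $\|A-S^*\bar B_k\|=\|W^*\R^{\nu-1}J^kW\|\le Ck^{1-\nu}$. Averaging gives $\|A-E\widetilde A\|\le Cn^{-\min\{\nu-1,1/2\}}$.

For $\|u\|^2\le1/2$, define the bounded functions
\[
f(u)=\Big(\sum_{j=0}^{n-1}\|S^*J^ju\|\Big)^2,\qquad h(u)=\max_{k\le n}E\|B_k^*u\|^2 .
\]
Let $\|\cdot\|_2$ be the $L^2$ norm under the law of $U_0$. Orthogonality of the martingale differences gives
\[
h(u)\le f(u)+E[\Upsilon(u,U_0)h(U_0)],\qquad \Upsilon(u,u')=\sum_{j=0}^{n-1}\ip{u'}{J^ju}^2 .
\]
The kernel $\Upsilon$ is symmetric and nonnegative, and $E\Upsilon(u,U_0)=\sum_j\ip u{\R J^{2j}u}\le\|u\|^2\le1/2$. Schur's test yields $\|h\|_2\le2\|f\|_2$. Since $\widetilde A-E\widetilde A=n^{-1}\sum_i\bar B_{n-i+1}^*\Xi_i$,
\[
E\|\widetilde A-E\widetilde A\|_{\HS}^2\le\frac1nE[f(U_0)h(U_0)]\le\frac2n\|f\|_2^2 .
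\]
By R.2, the variable $\|S^*J^jU_0\|$ is bounded by $C(j+1)^{-\nu/2}$, and its second moment $\|\R^{1/2}J^jS\|_{\HS}^2$ is at most $C(j+1)^{-\nu-1}$. Its $L^4$ norm is thus at most $C(j+1)^{-\nu/2-1/4}$. Minkowski's inequality gives
\[
\|f\|_2\le C\Big(\sum_{j=1}^nj^{-\nu/2-1/4}\Big)^2 .
\]
The right side is of order $n^{3/2-\nu}$, $\log^2n$ or $1$, according as $\nu<3/2$, $\nu=3/2$ or $\nu>3/2$. \qed

\end{document}
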